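\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eff}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{The price of martingale validity for a bounded mean\\ when the variance changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martinez-Taboada and Ramdas recently constructed a confidence interval for a bounded mean that is valid under martingale dependence and has the Gaussian limiting width on iid data. We ask how much of this efficiency can survive when the observations remain independent with a common mean, but their standard deviation follows an unknown profile of bounded variation in a known range $[\sigma_-,\sigma_+]$. Let $\kappa=\sigma_+/\sigma_-$ and fix the confidence level. The inverse-variance weighted Gaussian width is attainable if validity is required only under independence. Under martingale validity it is not. Among martingale-valid intervals that are Gaussian-efficient on iid data, the best worst-case inflation of the limiting width is exactly $(1+\kappa)/(2\sqrt\kappa)$. Among all equal-tailed martingale-valid intervals, the best worst-case Pitman efficiency is exactly
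\[
\frac{2(\kappa-1)}{(\kappa+1)\log\kappa},
\]
the logarithmic mean of $\sigma_-$ and $\sigma_+$ divided by their arithmetic mean. A new betting rule attains this value. Its width is also minimax in that class to second order as $\kappa\downarrow1$, though not for large $\kappa$. Finally, martingale validity is compatible with full efficiency on a Denjoy--Carleman ball of smooth profiles if and only if the ball is quasi-analytic.
\end{abstract}

\section{Introduction}\label{sec:intro}

A confidence interval is usually required to be valid in a large model and judged by its width in a small one. For data in $[0,1]$, \citet{MR} showed that the two models can be far apart. Their GE-betting interval covers $\mu$ whenever $\E(X_i\mid\mathcal F_{i-1})=\mu$ for all $i$, and on iid data it is asymptotically as short as the Gaussian interval. On iid data, then, protection against martingale dependence is free to first order.

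Their bets are scaled by the variance that remains before the horizon. For iid data the past predicts this quantity, and for heteroskedastic data it may not. We show that this difficulty is shared by every martingale-valid method, and we compute what it costs.

\paragraph{Three questions.}
Fix $\delta\in(0,1)$ and put $\alpha=\delta/2$ and $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ are the standard normal cdf and density. Let the $X_i$ be independent with mean $\mu$ and standard deviations $\sigma(i/n)$. The \emph{profile} $\sigma$ is unknown, has bounded variation, and takes values in a known range $[\sigma_-,\sigma_+]$. Write $\kappa=\sigma_+/\sigma_->1$. The Gaussian interval around the inverse-variance weighted mean has first-order length
\begin{equation}\label{eq:oracle}
\frac{2z}{\sqrt{nI(\sigma)}},\qquad I(\sigma)=\int_0^1\frac{dt}{\sigma^2(t)}.
\end{equation}
We call $I(\sigma)$ the total information. How close to \eqref{eq:oracle} can a martingale-valid interval come if it must stay efficient on iid data? On which classes of profiles can it attain \eqref{eq:oracle}? What is the best guarantee over all profiles?

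\paragraph{Betting with a clock.}
One construction gives all our upper bounds. Let $n\ge3$. Let $\widehat v_i$ be the unbiased sample variance of the $\lceil\sqrt n\rceil$ observations preceding $X_i$, clipped to $[\sigma_-^2,\sigma_+^2]$, with $\widehat v_i=\sigma_+^2$ until that many are available. A \emph{clock} is a sequence $1=r_0\ge r_1\ge\dots\ge r_n\ge0$ in which $r_i$ is known before $X_i$. Put
\[
\gamma(p)=\phi\{\Phi^{-1}(p)\},\qquad \gamma(0)=\gamma(1)=0,\qquad a_i=\sqrt{(r_{i-1}-r_i)/\widehat v_i}.
\]
Fix a cushion $\eta\in(0,1)$, equal to $1/\log n$ unless stated otherwise. For a candidate mean $m$, start from $p_0(m)=(1-\eta)\alpha$ and set
\begin{equation}\label{eq:update}
p_i=\min\left\{1,\ p_{i-1}+\min\left(\frac{a_i\gamma(p_{i-1})}{\sqrt{r_{i-1}+\eta}},\frac{p_{i-1}}m\right)(X_i-m)\right\},
\end{equation}
dropping the cap $p_{i-1}/m$ when $m=0$. The lower limit $L_n$ is the supremum of the $m\in[0,1]$ with $p_n(m)\ge1-\eta$, or zero if there are none. The upper limit $U_n$ is obtained by reflection, with the same clock. Should the limits cross, we exchange them.

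The \emph{uniform clock} $r_i=1-i/n$ gives GE-betting, apart from the cushion and the local variance estimate. Our new choice is the \emph{logarithmic clock}
\begin{equation}\label{eq:logclock}
r_i=\frac1{2\log\kappa}\,
\log\frac{\sum_{j\le i}\widehat v_j^{-1}+(n-i)\sigma_-^{-2}}{\sum_{j\le i}\widehat v_j^{-1}+(n-i)\sigma_+^{-2}}.
\end{equation}
It compares the largest and smallest totals of information that are still possible.

\paragraph{Our contributions.}
First, we prove that Gaussian width at one profile forces an explicit loss at any profile that starts in the same way and has a different total information. For martingale-valid intervals that are efficient on iid data, the best worst-case inflation of \eqref{eq:oracle} is exactly $(1+\kappa)/(2\sqrt\kappa)$. The lower bound covers GE-betting and any future refinement that keeps its two guarantees.

Second, among closed classes of profiles with uniformly bounded variation, we characterize those on which \eqref{eq:oracle} is attainable. Every initial segment must determine the total information. Full efficiency is thus possible on balls of analytic profiles and impossible on Gevrey balls of any order above one.

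Third, we solve the minimax problem for equal-tailed intervals. The best worst-case Pitman efficiency is
\begin{equation}\label{eq:estar}
\eff^*(\kappa)=\frac{2(\kappa-1)}{(\kappa+1)\log\kappa},
\end{equation}
and the logarithmic clock attains it. The lower bound allows arbitrary nonlinear and randomized procedures. It rests on a second role of the GE-betting function $\gamma$, which is also the Gaussian isoperimetric function and can be used to extract a clock from any valid test. Table~\ref{tab} compares the constants. Giving up iid efficiency improves the guarantee from order $1/\kappa$ to order $1/\log\kappa$.

\begin{table}[t]
\centering
\begin{tabular}{llcccc}
\toprule
Requirement & Best guarantee & $\kappa=2$ & $5$ & $10$ & $100$\\
\midrule
Valid under independence & $1$ & $1$ & $1$ & $1$ & $1$\\
Martingale-valid, iid-efficient & $4\kappa/(1+\kappa)^2$ & $.889$ & $.556$ & $.331$ & $.039$\\
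Martingale-valid, equal-tailed & $\eff^*(\kappa)$ & $.962$ & $.828$ & $.711$ & $.426$\\
\bottomrule
\end{tabular}
\caption{Worst-case asymptotic efficiency relative to \eqref{eq:oracle}, as a fraction of the sample size. The first two rows are inverse squared width ratios. The third is Pitman efficiency.}
\label{tab}
\end{table}

\paragraph{Outline.}
Sections~\ref{sec:related} and~\ref{sec:background} discuss earlier work and define the criteria. Section~\ref{sec:design} solves a deterministic allocation problem and relates it to general tests. Section~\ref{sec:upper} gives the guarantees of \eqref{eq:update}. Section~\ref{sec:width} answers the first two questions and Section~\ref{sec:minimax} the third. Appendix~\ref{app} contains the proofs.

\section{Related work}\label{sec:related}

\paragraph{Finite-sample intervals of Gaussian width.}
Betting intervals for bounded means were developed by \citet{WR} and made horizon-aware by \citet{VO}. \citet{MR} reached the Gaussian constant with martingale validity, and \citet{RM} extended this to unbounded observations under tail or moment bounds. \citet{Ming} proved Gaussian efficiency of Gaffke's interval, whose validity uses independence. These Gaussian-efficiency theorems concern iid data. The form of \eqref{eq:update}, its monotonicity, and its analysis on the normal-quantile scale come from \citet{MR}.

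\paragraph{Adaptive clinical trials.}
\citet{PH} showed that choosing the size of a second stage from the data inflates the level of the $z$-test, and they introduced conditional error functions. \citet{Fisher} restored validity by spending a fixed variance budget. \citet{JT} observed that a flexible test which extends a planned $z$-test must preserve its conditional error, and they studied the resulting inefficiency. Their observation is the closest precedent for Theorem~\ref{thm:two}. Our theorem starts from a bound on width alone, with no assumption on the form of the interval, and concludes with another bound on width.

\paragraph{Weights for adaptively collected data.}
The uniform clock corresponds to the weights $1/\sigma_i$ of \citet{LV}, and general clocks correspond to the stick-breaking weights of \citet{Hadad}. \citet{YKZ} obtain asymptotic normality at a logarithmic loss, and \citet{Khamaru} prove lower bounds with logarithmic factors for adaptive regression. To our knowledge, neither the clock \eqref{eq:logclock} nor the exact constant \eqref{eq:estar} has appeared. Our losses occur on independent data, and adaptivity enters only through the validity requirement.

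\paragraph{Isoperimetry and online allocation.}
Proposition~\ref{prop:iso} iterates the reverse form of Bobkov's isoperimetric inequality \citep{BL,BCF}. We include a short proof. Guarding against the worst continuation still possible, as \eqref{eq:logclock} does, is familiar from one-way trading \citep{EFKT}.

\section{Background}\label{sec:background}

\subsection{Validity and sampling model}

An interval $[L_n,U_n]$, with $L_n\le U_n$, may use independent external randomness. It is \emph{martingale-valid} if it covers $m$ with probability at least $1-\delta$ whenever $X_i\in[0,1]$ and $\E(X_i\mid\mathcal F_{i-1})=m$ for all $i$. It is \emph{equal-tailed} if, throughout the same model, $\Pb(L_n>m)\le\alpha$ and $\Pb(U_n<m)\le\alpha$. Inverting two one-sided tests of level $\alpha$, as GE-betting does, gives such an interval.

Fix $0<\sigma_-<\sigma_+\le1/2$. A \emph{profile} is a left-continuous function $\sigma:(0,1]\to[\sigma_-,\sigma_+]$ of bounded variation. Fix also laws $P_s$ on $[0,1]$, for $s\in[\sigma_-,\sigma_+]$, with a common mean $\mu$ and standard deviation $s$. An example is the uniform law on $\{1/2-s,1/2+s\}$. Under $\Pb_\sigma$, the observations are independent with $X_i\sim P_{\sigma(i/n)}$. Our constructions do not use the family $(P_s)$. Our lower bounds hold for every such family, even for intervals tailored to it.

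\subsection{Two measures of efficiency}

A sequence of intervals has \emph{width ratio at most $\rho$} at $\sigma$ if, under $\Pb_\sigma$,
\begin{equation}\label{eq:ratio}
\sqrt{nI(\sigma)}\,(U_n-L_n)\le2\rho z+o_P(1).
\end{equation}
It is \emph{Gaussian-efficient} at $\sigma$ if this holds with $\rho=1$. GE-betting has this property at constant profiles \citep[Theorem~5.1]{MR}.

The sequence has \emph{Pitman efficiency at least $\eff$} at $\sigma$ if
\begin{equation}\label{eq:pitman}
\liminf_n\Pb_\sigma(L_n>\mu-h/\sqrt n)\ge\Phi\{h\sqrt{\eff I(\sigma)}-z\}\qquad\text{for all }h>0,
\end{equation}
and likewise for $U_n$. It then excludes each nearby false value at least as often as the benchmark does with $\eff n$ observations. The two measures agree for Wald-type intervals. If the endpoints are $\widehat\mu\pm\rho z/\sqrt{nI(\sigma)}+o_P(n^{-1/2})$ and $\sqrt{nI(\sigma)}(\widehat\mu-\mu)\Rightarrow\mathcal N(0,\rho^2)$, then \eqref{eq:pitman} is an equality with $\eff=\rho^{-2}$.

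\section{Variance spending as a design principle}\label{sec:design}

\subsection{An online allocation problem}

Suppose that $k$ Gaussian stages carry information proportional to $\omega_1,\dots,\omega_k\in[1,\kappa^2]$ and have standardized scores $\xi_1,\dots,\xi_k$. The efficient statistic is $\ip v\xi$, where
\[
v_j(\omega)=\sqrt{\omega_j/(\omega_1+\dots+\omega_k)}.
\]
These weights depend on the future. A \emph{plan} is a map $\omega\mapsto x(\omega)\in\mathbb R^k$ such that $\|x\|\le1$ and $x_j$ depends only on $\omega_1,\dots,\omega_j$. For a plan of unit norm, $\ip x\xi$ is standard normal under the null even when $\omega$ is chosen adaptively. Its efficiency at a fixed $\omega$ is $\ip xv^2$.

\begin{proposition}[Value of the allocation problem]\label{prop:online}
\textup{(a)} Define $r_j$ by \eqref{eq:logclock} with $n=k$ and $\widehat v_j=\sigma_+^2/\omega_j$. The plan $x_j=\sqrt{r_{j-1}-r_j}$ satisfies $\ip xv^2\ge\eff^*(\kappa)$ for every $\omega\in[1,\kappa^2]^k$.

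\textup{(b)} Let $d_l=\sqrt{k+l(\kappa^2-1)}-\sqrt{k+(l-1)(\kappa^2-1)}$ for $1\le l\le k$, and put $c_k=(\kappa-1)/\|d\|$. For every plan on $\{1,\kappa^2\}^k$, some $\omega$ has $\ip xv\le c_k$. Moreover, $c_k^2\to\eff^*(\kappa)$ as $k\to\infty$. For fixed $k$ and $\lambda=\log\kappa\downarrow0$,
\[
1-c_k=(1-k^{-2})\lambda^2/24+O(\lambda^3).
\]
\end{proposition}

The proof is in Appendix~\ref{pf:online}.

\subsection{Every test spends a variance budget}

A general test need not resemble a weighted sum. Its conditional rejection probabilities nevertheless form a martingale, and the expectation of the concave function $\gamma$ decreases along that martingale. The decrease at each stage limits what the test can learn there.

\begin{proposition}[Spending vector of a martingale]\label{prop:iso}
Let $(p_j)_{j=0}^k$ be a $[0,1]$-valued martingale for $(\mathcal G_j)$. Let $\xi_j$ be $\mathcal G_j$-measurable, with conditional law given $\mathcal G_{j-1}$ within Wasserstein-$1$ distance $\varepsilon\le1$ of $\mathcal N(0,1)$. Put $g_j=\E\gamma(p_j)$ for $j<k$ and $g_k=0$, and suppose $g_0>0$. Then the \emph{spending vector} $x_j=\sqrt{g_{j-1}^2-g_j^2}/g_0$ has unit norm, and
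\[
|\E(p_k\xi_j)|\le g_0x_j+2\sqrt\varepsilon,\qquad j=1,\dots,k.
\]
\end{proposition}

The proof is in Appendix~\ref{pf:iso}. Its extremal functions are the Gaussian continuation probabilities from which GE-betting was derived.

\section{Guarantees for betting with a clock}\label{sec:upper}

\begin{theorem}[Validity and efficiency]\label{thm:upper}
For every clock and cushion, \eqref{eq:update} gives an equal-tailed martingale-valid interval. This holds whether or not the variances lie in the stated range. Moreover:
\begin{itemize}
\item[\textup{(a)}] With the uniform clock, the width ratio at every profile is at most $\sqrt{I(\sigma)}/\int_0^1\sigma^{-1}$. This quantity is one at constant profiles and never exceeds $(1+\kappa)/(2\sqrt\kappa)$.
\item[\textup{(b)}] With the logarithmic clock, at every profile the width ratio is at most $\eff^*(\kappa)^{-1/2}$ and the Pitman efficiency is at least $\eff^*(\kappa)$.
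\item[\textup{(c)}] There is an interval, valid for all independent $[0,1]$-valued observations with a common mean, that is Gaussian-efficient at every profile.
\end{itemize}
\end{theorem}

\textit{Proof sketch.}
The quantity $\sqrt{r_i+\eta}\,\Phi^{-1}(p_i)$ follows $-z+\sum_{j\le i}a_j(X_j-m)$, and the clock gives the full sum unit variance. The half-width is therefore about $z/\sum_ia_i$, which Proposition~\ref{prop:online}(a) controls on every path. For (c), independence lets us inspect a sparse subsample first and learn $I(\sigma)$ before betting. Appendix~\ref{pf:upper} has the details.

Part (c) shows that the losses below are caused by martingale validity, since estimating the profile is by itself free.

\section{The limits of Gaussian width}\label{sec:width}

\subsection{Efficiency at one profile constrains the others}

\begin{theorem}[Two-profile bound]\label{thm:two}
Let the profiles $\sigma$ and $\sigma'$ agree on $(0,t]$, where $0<t<1$. Define $\vartheta,\vartheta'\in(0,\pi/2)$ by
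\[
\cos^2\vartheta=\frac{\int_0^t\sigma^{-2}}{I(\sigma)},\qquad
\cos^2\vartheta'=\frac{\int_0^t\sigma^{-2}}{I(\sigma')}.
\]
If a martingale-valid interval is Gaussian-efficient at $\sigma$ and has width ratio at most $\rho$ at $\sigma'$, then
\[
\rho\ge1/\cos(\vartheta-\vartheta').
\]
\end{theorem}

\textit{Proof sketch.}
Under a diffuse local prior on the mean, Gaussian width at $\sigma$ determines the coverage event. It therefore determines the conditional coverage at time $t$. Conditional coverage under $\sigma'$ cannot be smaller, because a process may switch profiles whenever it is. A weighted Neyman--Pearson argument turns this constraint into a bound on length. See Appendix~\ref{pf:two}.

\begin{corollary}[Exact cost of iid efficiency]\label{cor:iid}
Among martingale-valid intervals that are Gaussian-efficient at constant profiles, the smallest width ratio that can be guaranteed at all profiles is $(1+\kappa)/(2\sqrt\kappa)$.
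\end{corollary}

\begin{proof}
Take $\sigma\equiv\sigma_+$, and let $\sigma'$ drop from $\sigma_+$ to $\sigma_-$ after $t=\kappa/(1+\kappa)$. Then $\cos^2\vartheta=t$ and $\cos^2\vartheta'=1-t$, so $\cos(\vartheta-\vartheta')=2\sqrt\kappa/(1+\kappa)$. Theorem~\ref{thm:upper}(a) attains the bound.
\end{proof}

\subsection{When is full efficiency possible?}

\begin{theorem}[Characterization]\label{thm:class}
\textup{(a)} Let $\mathcal C$ be a class of profiles that is closed in $L^1$ and has uniformly bounded variation. Some martingale-valid interval is Gaussian-efficient at every member of $\mathcal C$ if and only if any two members that agree on some $(0,t]$, $t>0$, have equal total information.

\textup{(b)} Let $(M_j)_{j\ge0}$ be positive and log-convex. Let $\mathcal C$ consist of the smooth profiles with $\|\sigma^{(j)}\|_\infty\le M_j$ for all $j\ge1$. Such an interval exists if and only if $\sum_jM_{j-1}/M_j=\infty$.
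\end{theorem}

The proof is in Appendix~\ref{pf:class}. The condition in (b) is the Denjoy--Carleman criterion for quasi-analyticity. It holds for $M_j=j!$ and fails for $M_j=(j!)^{1+\varepsilon}$, $\varepsilon>0$. Bounds on finitely many derivatives are therefore not enough, although they make the profile easy to estimate. The interval has to extrapolate the profile from its beginning.

\section{The minimax efficiency}\label{sec:minimax}

We now drop the requirement of iid efficiency.

\begin{theorem}[Optimality of the logarithmic clock]\label{thm:minimax}
Consider any equal-tailed martingale-valid interval.
\begin{itemize}
\item[\textup{(a)}] If it has Pitman efficiency at least $\eff$ at every profile, then $\eff\le\eff^*(\kappa)$.
\item[\textup{(b)}] For each $\varepsilon>0$ there is $\kappa_0(\varepsilon,\delta)>1$ with the following property. If $\kappa\le\kappa_0$ and the interval has width ratio at most $\rho$ at every profile, then $\rho\ge1+(1-\varepsilon)(\log\kappa)^2/24$.
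\end{itemize}
Both statements need their hypotheses only at step profiles with values in $\{\sigma_-,\sigma_+\}$.
\end{theorem}

\textit{Proof sketch.}
Split the sample into $k$ blocks, each with one of the two extreme variances. A valid test is dominated by a martingale that starts at $\alpha$ and does not know the later variances. Its spending vector is therefore a plan. Proposition~\ref{prop:iso} bounds the slope of the power function by that of the plan, and Proposition~\ref{prop:online}(b) supplies a profile where this slope is small. For (b), a nearly Gaussian width is shown to force a nearly Gaussian slope. See Appendix~\ref{pf:minimax}.

Part (a) matches Theorem~\ref{thm:upper}(b) for every $\kappa$ and $\delta$. In particular, no equal-tailed Wald-type interval can guarantee a width ratio below $\eff^*(\kappa)^{-1/2}$. Since this number is $1+(\log\kappa)^2/24+O\{(\log\kappa)^4\}$, part (b) removes the Wald-type restriction to second order.

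That restriction cannot be removed for large $\kappa$. A union bound over guesses of the total information, in the manner of stitching \citep{Howard}, gives width ratio $O(\sqrt{\log\log\kappa})$; see the end of Appendix~\ref{pf:upper}. By part (a), such an interval pays for its length by excluding false values close to $\mu$ less often.

\section{Conclusion}

Martingale validity is free to first order when the total information can be foreseen from the start of the sample, as it can for iid data. Over all profiles in a known range it has a cost. We found that cost exactly for the width of iid-efficient intervals and for the Pitman efficiency of equal-tailed intervals.

We have not determined the exact minimax width at a general $\kappa$, or the minimax efficiency when the two tails may share their error probability. Our efficiency results are asymptotic, and we have not tuned the cushion or the variance window for small samples. Adapting the logarithmic clock to an unknown range is a further question.

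\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:online}}\label{pf:online}

Write $J=\sum_j\omega_j$.

\paragraph{Step 1: a potential for the logarithmic clock.}
Put $\underline J_j=\sum_{i\le j}\omega_i+k-j$ and $\overline J_j=\sum_{i\le j}\omega_i+(k-j)\kappa^2$, so that $2r_j\log\kappa=\log(\overline J_j/\underline J_j)$. At stage $j$, the first quantity rises by $\omega_j-1$ and the second falls by $\kappa^2-\omega_j$. Thus $r_j$ decreases from one to zero.

Let $F_j=\kappa\underline J_j^{1/2}-\overline J_j^{1/2}$. Then $F_0=0$ and $F_k=(\kappa-1)\sqrt J$. For $0<a\le b$, Cauchy--Schwarz gives $\sqrt b-\sqrt a=\int_a^b(4t)^{-1/2}dt\le\frac12\{(b-a)\log(b/a)\}^{1/2}$. Apply this to both terms of $F$, and use Cauchy--Schwarz once more:
\begin{align*}
F_j-F_{j-1}&\le\tfrac12\{\kappa^2(\omega_j-1)+\kappa^2-\omega_j\}^{1/2}\{2(r_{j-1}-r_j)\log\kappa\}^{1/2}\\
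&=\{\tfrac12(\kappa^2-1)\log\kappa\}^{1/2}\,x_j\sqrt{\omega_j}.
\end{align*}
Summing and dividing by $\sqrt J$ proves (a).

\paragraph{Step 2: a rule with constant efficiency.}
For $\omega\in\{1,\kappa^2\}^k$, call stage $j$ high if $\omega_j=\kappa^2$ and low otherwise. Set $y_j=d_l$ if $j$ is the $l$th high stage, and $y_j=d_{k+1-l}$ if it is the $l$th low stage. Each $d_l$ is used once, so $\|y\|=\|d\|$. Telescoping gives
\[
\sum_jy_j\sqrt{\omega_j}=\kappa(\sqrt J-\sqrt k)+(\kappa\sqrt k-\sqrt J)=(\kappa-1)\sqrt J.
\]
Hence $\ip yv=\kappa-1$ for every $\omega$.

\paragraph{Step 3: a least favorable law.}
The $d_l$ are strictly decreasing, and $d_1<(\kappa^2-1)/(2\sqrt k)<\kappa d_k$. Consequently
\[
d_k/\kappa<\dots<d_1/\kappa<d_k<\dots<d_1.
\]
Let $B_j=y_j/\sqrt{\omega_j}>0$. After any history of length $1\le j<k$, this ordering shows that $B_{j+1}<B_j$ if the next stage is high and $B_{j+1}>B_j$ if it is low. We can therefore choose transition probabilities for $\omega$ that make $(B_j)$ a martingale. Whenever $x_j$ depends only on $\omega_1,\dots,\omega_j$,
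\[
\E\{B_k\sqrt J\ip xv\}=\sum_j\E(B_jx_j\sqrt{\omega_j})=\E\ip xy.
\]
For a plan, the right side is at most $\|d\|$. Taking $x=y$ gives $\E(B_k\sqrt J)=\|d\|^2/(\kappa-1)$. A weighted average of $\ip xv$ over $\omega$ is thus at most $c_k$.

Finally, Riemann sums give $\|d\|^2\to\frac12(\kappa^2-1)\log\kappa$, so $c_k^2\to\eff^*(\kappa)$. Also $c_k^{-2}=k\sum_l d_l^2/(\sum_l d_l)^2$, and $d_l$ is proportional to $1-(l-\frac12)\lambda/k+O(\lambda^2)$. Hence $c_k^{-2}=1+(1-k^{-2})\lambda^2/12+O(\lambda^3)$. \qed

\subsection{Proof of Proposition~\ref{prop:iso}}\label{pf:iso}

Let $N$ be standard normal, and let $f\in[0,1]$ be any random variable on the same space. For $a^2+b^2=1$ with $b>0$, we claim that
\begin{equation}\label{eq:bobkov}
a\,\E(Nf)+b\,\E\gamma(f)\le\gamma(\E f).
\end{equation}
Both sides vanish if $\E f\in\{0,1\}$. Otherwise put $q=\Phi^{-1}(\E f)$ and $f^*=\Phi\{(q+aN)/b\}$. Gaussian integration gives $\E f^*=\E f$, $\E\gamma(f^*)=b\phi(q)$ and $\E(Nf^*)=a\phi(q)$. Since $\gamma$ is concave with $\gamma'=-\Phi^{-1}$,
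\[
b\gamma(f)\le b\gamma(f^*)-(q+aN)(f-f^*).
\]
Taking expectations proves \eqref{eq:bobkov}.

Jensen's inequality gives $g_j\le g_{j-1}$, so $x$ is well defined, and its squared entries sum to one. Conditionally on $\mathcal G_{j-1}$, couple $\xi_j$ with a standard normal at mean distance at most $\varepsilon$, and apply \eqref{eq:bobkov} to $f=p_j$. Averaging gives $a\E(p_j\xi_j)+bg_j\le g_{j-1}+\varepsilon$. Maximizing over $(a,b)$ and using $\gamma<1/2$,
\[
\{\E(p_j\xi_j)\}^2\le(g_{j-1}+\varepsilon)^2-g_j^2\le g_0^2x_j^2+2\varepsilon.
\]
The result follows because $\E(p_k\xi_j)=\E(p_j\xi_j)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

\paragraph{Step 1: validity.}
For $x\in[0,1]$ and $c\ge0$, the map $(p,m)\mapsto\min[1,p+\min\{c\gamma(p),p/m\}(x-m)]$ is nondecreasing in $p$ and nonincreasing in $m$ \citep[proof of Proposition~6.1]{MR}. Hence $p_n(m)$ is nonincreasing, and $L_n>m$ implies $p_n(m)\ge1-\eta$. At the true conditional mean, $(p_i)$ is a nonnegative supermartingale starting from $(1-\eta)\alpha$. Markov's inequality bounds the error by $\alpha$. The upper limit is symmetric, and exchanging crossed limits only reduces both errors.

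\paragraph{Step 2: the endpoints.}
In the next lemma, the clock may also use auxiliary data independent of the sample.

\begin{lemma}\label{lem:track}
Let $X_1,\dots,X_n\in[0,1]$ be independent with mean $\mu$ and standard deviations $\sigma_i\in[\sigma_-,\sigma_+]$. Suppose $\sum_i|\sigma_{i+1}-\sigma_i|\le V$ for a fixed $V$. Then, for an absolute constant $C$,
\begin{equation}\label{eq:vhat}
n^{-1}\textstyle\sum_i\E|\widehat v_i-\sigma_i^2|\le C(1+V)n^{-1/4}.
\end{equation}
Suppose also that $n(r_{i-1}-r_i)$ is uniformly bounded, $1/\log n\le\eta\to0$, and $\Pb(r_n\le\eta)\to1$. Put $S=\sum_ia_i(X_i-\mu)$ and $A=n^{-1/2}\sum_ia_i$. Then $S\Rightarrow\mathcal N(0,1)$ and
\begin{equation}\label{eq:ends}
\sqrt n(\mu-L_n)=\frac{z-S}A+o_P(1),\qquad\sqrt n(U_n-\mu)=\frac{z+S}A+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $b=\lceil\sqrt n\rceil$. Before clipping, $\widehat v_i$ has variance $O(1/b)$, and its mean is the average variance in its window. The absolute biases sum to at most $bV$, and the first $b$ rounds contribute $O(b)$. Clipping reduces the error. This proves \eqref{eq:vhat}.

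We have $\max_ia_i=O(n^{-1/2})$ and $\sum_ia_i^2\sigma_i^2=1-r_n+O_P(n^{-1/4})\to1$ in probability. The martingale central limit theorem gives the limit of $S$. Also $A$ is bounded. Since $\sum_i a_i\ge\sum_i a_i^2/\max_i a_i$, it is bounded away from zero with probability tending to one.

Fix $h\in\mathbb R$ and put $m=\mu-h/\sqrt n$, $Y_i=X_i-m$, $q_i=\Phi^{-1}\{p_i(m)\}$ and $D_i=\sqrt{r_i+\eta}\,q_i$. Consider a round with $|D_{i-1}|\le\log n$. Then $|q_{i-1}|\le(\log n)^{3/2}$ and $a_i/\sqrt{r_{i-1}+\eta}=O(\sqrt{\log n/n})$. The Mills bound $\phi(q)\le C(1+|q|)\min\{\Phi(q),\Phi(-q)\}$ shows that neither the cap nor the truncation in \eqref{eq:update} is active for large $n$. Hence $q_i=F(y)$, where
\[
F(y)=\Phi^{-1}\{\Phi(q_{i-1})+\phi(q_{i-1})y\},\qquad y=a_iY_i/\sqrt{r_{i-1}+\eta}.
\]
Here $F'(0)=1$, $F''=F(F')^2$ and $F'''=(1+2F^2)(F')^3$. Since $|y|(1+|q_{i-1}|)\to0$, Taylor's theorem gives
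\[
q_i=q_{i-1}+y+\tfrac12q_{i-1}y^2+O\{(1+q_{i-1}^2)|y|^3\}.
\]
Multiplying by $\sqrt{r_i+\eta}$ and using $r_i=r_{i-1}-a_i^2\widehat v_i$,
\[
D_i-D_{i-1}=a_iY_i+\frac{D_{i-1}a_i^2}{2(r_{i-1}+\eta)}(Y_i^2-\widehat v_i)+O(n^{-3/2}\log^5n).
\]
Stop when $|D_i|$ first exceeds $\log n$. Until then, the coefficient of $Y_i^2-\widehat v_i$ is predictable and $O(n^{-1}\log^2n)$. Write
\[
Y_i^2-\widehat v_i=(Y_i^2-\E Y_i^2)+(\sigma_i^2+h^2/n-\widehat v_i).
\]
By Doob's inequality and \eqref{eq:vhat}, the stopped partial sums of the middle term are uniformly $O_P(n^{-1/4}\log^2n)$. Also $\max_j|\sum_{i\le j}a_iY_i|=O_P(1)$ and $D_0\to-z$. The probability of stopping therefore tends to zero, and
\[
D_n=-z+S+hA+o_P(1).
\]
The candidate is rejected when $D_n\ge\sqrt{r_n+\eta}\,\Phi^{-1}(1-\eta)$, and this threshold is $o_P(1)$. Apply this on finite grids of $h$. Monotonicity in $m$ and tightness of $(z-S)/A$ give the first part of \eqref{eq:ends}. Reflection gives the second.
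\end{proof}

By \eqref{eq:ends}, the bound $A^2\ge\eff I(\sigma)-o_P(1)$ implies width ratio at most $\eff^{-1/2}$ and Pitman efficiency at least $\eff$.

\paragraph{Step 3: the uniform and logarithmic clocks.}
Both clocks have increments $O(1/n)$ and end at zero. For the uniform clock, \eqref{eq:vhat} gives $A\to\int\sigma^{-1}$ in probability. The function $f=\sigma_+/\sigma$ satisfies $(f-1)(\kappa-f)\ge0$, so
\[
(1+\kappa)\textstyle\int f\ge\int f^2+\kappa\ge2\left(\kappa\int f^2\right)^{1/2}.
\]
This is Kantorovich's inequality, and it proves (a). For the logarithmic clock, Proposition~\ref{prop:online}(a) gives $A^2\ge\eff^*(\kappa)\,n^{-1}\sum_i\widehat v_i^{-1}$ on every path. The average tends to $I(\sigma)$ in probability, which proves (b).

\paragraph{Step 4: clocks built from a forecast.}
Given a forecast $\widehat I\in[\sigma_+^{-2},\sigma_-^{-2}]$ available after the first $\lfloor nt\rfloor$ observations, set
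\begin{equation}\label{eq:forecast}
r_i=\Bigl(1-\frac1{n\widehat I}\sum_{nt<j\le i}\widehat v_j^{-1}\Bigr)_+.
\end{equation}
Then $r_{i-1}-r_i\le1/(n\widehat I\widehat v_i)$. It follows that $a_i\ge(n\widehat I)^{1/2}(r_{i-1}-r_i)$, and so
\begin{equation}\label{eq:Aforecast}
A\ge\widehat I^{1/2}(1-r_n).
\end{equation}
For (c), reserve every $\lceil\sqrt n\rceil$th observation as a pilot, reporting $[0,1]$ if there are fewer than three. Let $\widehat I$ be the average of the reciprocal variance estimates computed within the pilot. By \eqref{eq:vhat}, $\widehat I=I(\sigma)+O_P(n^{-1/8})$. Run \eqref{eq:update} on the other observations, using \eqref{eq:forecast} with $t=0$. Under independence, Step~1 applies conditionally on the pilot. The clock ends at $O_P(n^{-1/8})$, so Lemma~\ref{lem:track} and \eqref{eq:Aforecast} give Gaussian efficiency. \qed

\medskip
For the claim at the end of Section~\ref{sec:minimax}, let $N=\lceil\log\kappa\rceil$. Use \eqref{eq:forecast} with $t=0$ and the $N$ fixed forecasts $\sigma_+^{-2}\kappa^{2l/N}$, $0\le l<N$, each at level $\delta/N$. Report the largest lower limit and the smallest upper limit, exchanged if they cross. This interval is equal-tailed by a union bound. One forecast satisfies $\widehat I\le I(\sigma)\le\kappa^{2/N}\widehat I$, and its clock ends at $O_P(n^{-1/4})$. The width ratio is therefore at most $\kappa^{1/N}\Phi^{-1}(1-\alpha/N)/z$, which is $O(\sqrt{\log\log\kappa})$ as $\kappa\to\infty$.

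\subsection{Local experiments for the lower bounds}\label{pf:local}

For a profile $\sigma$, write $\iota_i=\sigma(i/n)^{-2}$, $J_n=\sum_i\iota_i$ and $\widetilde\mu=\sum_i\iota_iX_i/J_n$. Thus $s_n^2:=J_n/n\to I(\sigma)$. For $|h|\le\log n$ and large $n$, let $\Qb_{\sigma,h}$ have density
\[
\Lambda_h=\prod_i\{1+h\iota_i(X_i-\mu)/\sqrt n\}
\]
with respect to $\Pb_\sigma$. Under this law the observations are independent with mean $m=\mu+h/\sqrt n$. A process that switches between such laws according to the past, with the same $h$, has constant conditional mean $m$.

Put $Z=\sqrt{J_n}(\widetilde\mu-\mu)$ and $T=\sqrt{J_n}(\widetilde\mu-m)=Z-hs_n$. For fixed $h$, expanding the logarithm gives
\begin{equation}\label{eq:lan}
\Lambda_h-e^{hs_nZ-h^2s_n^2/2}\to0\ \text{ in }L^1(\Pb_\sigma),\qquad
\Lambda_h^{-1}-e^{-hs_nT-h^2s_n^2/2}\to0\ \text{ in }L^1(\Qb_{\sigma,h}).
\end{equation}
The convergence is in $L^1$ because all four terms have bounded second moments, locally uniformly in $h$.

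A fixed partition of $(0,1]$ into $k$ intervals divides the indices into blocks. Let $J_{n,j}$ be the sum of $\iota_i$ over block $j$, and put
\[
\xi_j=J_{n,j}^{-1/2}\sum_{i\in\text{block }j}\iota_i(X_i-m),\qquad v_{n,j}=\sqrt{J_{n,j}/J_n}.
\]
Then $T=\ip{v_n}\xi$. Under $\Qb_{\sigma,h}$, the $\xi_j$ are independent and centered, with variances $1+o(1)$ and summands $O(n^{-1/2})$. They converge to $\mathcal N(0,1)$ in Wasserstein-$1$ distance, uniformly in $|h|\le\log n$.

\begin{lemma}[A diffuse local prior]\label{lem:prior}
Suppose an interval satisfies bounds of the form \eqref{eq:ratio} at finitely many profiles. There are $H_n\to\infty$, with $H_n\le\log n$, such that the following holds for each of these profiles. Draw $h$ uniformly from $[-H_n,H_n]$ and then sample from $\Qb_{\sigma,h}$. The bound \eqref{eq:ratio} remains true. Moreover, the joint law of the data and $T$ is within $o(1)$ in total variation of the law of the data times $\mathcal N(0,1)$. Here the data include any external randomness.
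\end{lemma}

\begin{proof}
First fix $H$. The second-moment bound on $\Lambda_h$ transfers \eqref{eq:ratio} to the mixture. By \eqref{eq:lan}, replacing $\Lambda_h$ with its approximation changes the joint measure by $o(1)$ in total variation. After the replacement, $T$ given the data is a standard normal conditioned on $|T-Z|\le Hs_n$. The distance in question is thus at most $\Pb(|N-Z|>Hs_n)+o(1)$, where $N$ is an independent standard normal. Since $Z=T+hs_n$, with $T$ asymptotically normal and independent of $h$, the limit superior is $O(1/H)$. Now let $H$ increase slowly enough with $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{pf:two}

Use the two blocks determined by $t$ and the prior of Lemma~\ref{lem:prior}. The vector $v_n$ tends to $u=(\cos\vartheta,\sin\vartheta)$ under $\sigma$, and to $v=(\cos\vartheta',\sin\vartheta')$ under $\sigma'$. Let $B_n=\mathbf1\{L_n\le m\le U_n\}$. Pass to a subsequence along which $(\xi_1,\xi_2,B_n)$ converges in law under both profiles. Let $G(x)$ and $G'(x)$ be the conditional coverage probabilities given $\xi=x$ in the two limits.

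\paragraph{Step 1: width bounds the mass on each line.}
Work under $\sigma'$. The variable $Y=v_{n,2}\xi_1-v_{n,1}\xi_2$ does not involve $m$, so it is a function of the data. Given the data, coverage means that $T$ lies in an interval of length at most $2\rho z+o_P(1)$. For continuous compactly supported $\chi\ge0$ and $0\le\theta\le1$, Lemma~\ref{lem:prior} gives
\[
\E\{B_n\chi(Y)\theta(T)/\phi(T)\}\le2\rho z\,\E\chi(Y)+o(1).
\]
Pass to the limit and let $\theta\uparrow1$. With $v^\perp=(v_2,-v_1)$, we obtain
\begin{equation}\label{eq:lines}
\int G'(yv^\perp+\tau v)\,d\tau\le2\rho z\qquad\text{for almost every }y.
\end{equation}
The same holds for $G$, with $u$ in place of $v$ and $\rho=1$.

\paragraph{Step 2: efficiency determines the coverage event.}
A $[0,1]$-valued function with integral at most $2z$ has standard normal mean at most $1-\delta$. Equality requires it to be the indicator of $[-z,z]$ almost everywhere. Validity gives $\E G(\xi)\ge1-\delta$ in the limit. Hence $G=G_0$ almost everywhere, where $G_0(x)=\mathbf1\{|\ip ux|\le z\}$. Since $G_0$ is almost everywhere continuous, $\E|B_n-G_0(\xi)|\to0$ under $\sigma$.

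\paragraph{Step 3: conditional coverage cannot decrease.}
Let $\pi_n$ and $\pi_n'$ be the coverage probabilities under the two profiles, given $h$ and the first block. These conditioning variables have the same law in both cases. Put $g(x_1)=\int G_0(x)\phi(x_2)\,dx_2$. Step~2 gives $\E|\pi_n-g(\xi_1)|\to0$, and so $\E\pi_n\to1-\delta$.

For each $h$, consider the process that observes the first block and then follows whichever profile has the smaller conditional coverage. Its conditional mean is $m$, so $\E\min(\pi_n,\pi_n')\ge1-\delta$. Therefore $\E\{g(\xi_1)-\pi_n'\}_+\to0$. Testing against bounded nonnegative continuous functions of $\xi_1$ yields
\begin{equation}\label{eq:cond}
\int\{G'(x)-G_0(x)\}\phi(x_2)\,dx_2\ge0\qquad\text{for almost every }x_1.
\end{equation}

\paragraph{Step 4: from conditional coverage to length.}
Let $\beta=u_1/(v_1\ip uv)>0$ and $w(x)=\exp(-\beta\ip{v^\perp}x^2/2)$. Completing the square in $x_2$ gives
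\[
\frac{w(x)}{\phi(x_2)}=C(x_1)\exp\Bigl\{\frac{v_2\ip ux^2}{2u_2\ip uv}\Bigr\}
\]
for a positive function $C$. Let $c(x_1)$ be the value of this ratio when $|\ip ux|=z$. Then $(G'-G_0)\{w-c(x_1)\phi(x_2)\}\ge0$ pointwise. Integrate first in $x_2$, using \eqref{eq:cond}, and then in $x_1$. This gives $\iint G'w\ge\iint G_0w$.

The weight $w$ is constant along lines with direction $v$. Each such line meets the strip $\{G_0=1\}$ in a segment of length $2z/\ip uv$. By \eqref{eq:lines},
\[
2\rho z\int e^{-\beta y^2/2}dy\ge\frac{2z}{\ip uv}\int e^{-\beta y^2/2}dy.
\]
Since $\ip uv=\cos(\vartheta-\vartheta')$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:class}}\label{pf:class}

\paragraph{Step 1: general classes.}
Necessity follows from Theorem~\ref{thm:two}. For sufficiency, Helly's selection theorem shows that $\mathcal C$ is compact in $L^1$. Fix $t>0$. Left-continuous profiles that agree almost everywhere on $(0,t]$ agree everywhere there. The hypothesis and compactness thus make $I$ uniformly continuous on $\mathcal C$ for the pseudometric $\int_0^t|\sigma^2-\widetilde\sigma^2|$.

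From a countable dense subset of $\mathcal C$, take the first $\widehat\sigma$ that minimizes $\int_0^t|\widehat\sigma^2(s)-\widehat v_{\lceil ns\rceil}|\,ds$ to within $1/n$. Put $\widehat I=I(\widehat\sigma)$. By \eqref{eq:vhat}, $\E|\widehat I-I(\sigma)|\to0$ uniformly over $\mathcal C$ and over families $(P_s)$. This remains true if $t=t_n\to0$ slowly enough. The clock \eqref{eq:forecast} then has $\E r_n\to0$ uniformly. Choose $\eta\ge1/\log n$ tending to zero so slowly that $\E r_n/\eta\to0$ uniformly. Lemma~\ref{lem:track} and \eqref{eq:Aforecast} give Gaussian efficiency.

\paragraph{Step 2: smooth classes.}
The class in (b) is uniformly Lipschitz, and it is closed by the Arzel\`a--Ascoli theorem. Suppose the series diverges. The Denjoy--Carleman theorem \citep[Theorem~1.3.8]{Hor} states that a smooth function with $|f^{(j)}|\le C^{j+1}M_j$ for all $j$ is zero if it and all its derivatives vanish at one point. Two members that agree initially are therefore equal, and (a) applies.

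Suppose the series converges. We use the following fact \citep[Theorem~1.3.5]{Hor}. If $b_0\ge b_1\ge\dots>0$ has a finite sum $b$, there is a smooth probability density $f$ supported in $[0,b]$ with $|f^{(j)}|\le2^j/(b_0\cdots b_j)$. Take $b_0=\varepsilon$ and $b_j=\min(\varepsilon,2M_{j-1}/M_j)$, with $\varepsilon$ so small that $b<1/2$. Only finitely many terms are truncated, so $|f^{(j)}|\le CM_j$ for all $j$. For small $c>0$, both $\sigma_-$ and $\sigma_-+cf(\cdot-1/2)$ belong to $\mathcal C$. They agree on $(0,1/2]$ and have different total information. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{pf:minimax}

Fix $k$. Identify $\omega\in\{1,\kappa^2\}^k$ with the profile equal to $\sigma_+/\sqrt{\omega_j}$ on $((j-1)/k,j/k]$. In the notation of Appendix~\ref{pf:local}, $v_n\to v=v(\omega)$. Step~1 extracts a plan from the interval, Step~2 proves (a), and Steps~3--4 prove (b).

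\paragraph{Step 1: a valid limit defines a plan.}
Fix $h$, and let $V_k$ be the conditional probability of $L_n>m$ given the observations. Let $\E^{\omega_j}$ integrate block $j$ under its tilted law, and define
\[
V_{j-1}=\max_{\omega_j}\E^{\omega_j}V_j.
\]
The value $V_0$ is the error probability of a process that selects each block's law from the past. Hence $V_0\le\alpha$. Given $\omega$, set $p_0=\alpha$ and
\[
1-p_j=(1-p_{j-1})\frac{1-V_j}{\E^{\omega_j}(1-V_j)}.
\]
Inductively, $1-p_{j-1}\le1-V_{j-1}\le\E^{\omega_j}(1-V_j)$, so $V_j\le p_j\le1$. A zero denominator forces $p_{j-1}=1$, and we then put $p_j=1$. Thus $(p_j)$ is a martingale under $\Qb_{\omega,h}$. The same construction applies when $h$ is random and is included in the initial $\sigma$-field.

The law of $p_j$ depends on $\omega$ only through $\omega_1,\dots,\omega_j$. The spending vector $x(\omega)$ is therefore a plan, and $g_0=\gamma(\alpha)=\phi(z)$. Proposition~\ref{prop:iso} gives
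\begin{equation}\label{eq:slope}
\E(p_kT)\le\phi(z)\ip xv+o(1).
\end{equation}

\paragraph{Step 2: Pitman efficiency.}
Fix $0<h\le1$ and apply Step~1 with the tilt $-h$, so that $m=\mu-h/\sqrt n$. Write $I=I(\omega)$. By \eqref{eq:lan} and \eqref{eq:slope}, with the expectation under $\Qb_{\omega,-h}$,
\[
\Pb_\omega(L_n>m)\le\E\bigl(p_ke^{hs_nT-h^2s_n^2/2}\bigr)+o(1)
\le\alpha+h\sqrt I\,\phi(z)\ip xv+Ch^2+o(1),
\]
where $C$ does not depend on $h$ or $n$. By \eqref{eq:pitman}, the left side is at least $\alpha+h\sqrt{\eff I}\,\phi(z)-Ch^2-o(1)$. There are finitely many $\omega$, and for each $n$ one of them has $\ip xv\le c_k$. Letting $n\to\infty$ and then $h\to0$ gives $\eff\le c_k^2$. Letting $k\to\infty$ proves (a).

\paragraph{Step 3: a narrow interval has nearly Gaussian endpoints.}
Put $\lambda=\log\kappa$ and $\Delta=\rho-1$. It suffices to treat $0\le\Delta\le\lambda^2$. Fix a small $\tau\in(0,z)$. Below, $C$ depends only on $\delta$, while $C'$ may also depend on $k$ and $\tau$. We take $\lambda$ small in terms of $\delta$, $k$ and $\tau$.

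Work under the prior of Lemma~\ref{lem:prior}, with any $\omega$. Put $W=\sqrt{J_n}(\widetilde\mu-L_n)$ and $W'=\sqrt{J_n}(U_n-\widetilde\mu)$. The two errors are $\{T>W\}$ and $\{T<-W'\}$. Write their probabilities as $\alpha-\zeta$ and $\alpha-\zeta'$, where $\zeta,\zeta'\ge0$. For $w+w'\ge0$, define
\[
\Psi(w,w')=\Phi(-w)+\Phi(-w')-2\alpha+\phi(z)(w+w'-2z)
=\int_{[-w',w]\triangle[-z,z]}|\phi(y)-\phi(z)|\,dy.
\]
Outside the square $\max(|w-z|,|w'-z|)\le\tau$, we have $\Psi\ge1/C'$. Inside it, Taylor's theorem gives
\[
\Psi\ge\tfrac12(1-C\tau)z\phi(z)\{(w-z)^2+(w'-z)^2\}.
\]
There are events $\Omega_n$ of probability tending to one on which $W+W'\le2\rho z+o(1)$. By Lemma~\ref{lem:prior},
\[
\E\{\Psi(W,W');\Omega_n\}+\zeta+\zeta'\le2z\phi(z)\Delta+o(1).
\]
Let $(\widetilde W,\widetilde W')=(W,W')$ when $\Omega_n$ holds and this pair lies in the square. Otherwise let $(\widetilde W,\widetilde W')=(z,z)$. Then
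\begin{align}
\E(\widetilde W-z)^2+\E(\widetilde W'-z)^2&\le4(1+C\tau)\Delta+o(1),\label{eq:close}\\
\zeta+\zeta'+\Pb\{(\widetilde W,\widetilde W')\ne(W,W')\}&\le C'\lambda^2+o(1).\label{eq:slack}
\end{align}

\paragraph{Step 4: the plan is nearly efficient.}
Let $(p_j)$ and $x$ be as in Step~1. Let $\widetilde p_j$ be the conditional probability of $T>\widetilde W$ given $h$ and the first $j$ blocks. Define $\widetilde g_j$ and $\widetilde x$ from this martingale as in Proposition~\ref{prop:iso}. Since $p_k\ge V_k$ and $\E(p_k-V_k)=\zeta$, \eqref{eq:slack} gives $\E|p_j-\widetilde p_j|\le C'\lambda^2+o(1)$ for every $j$. The function $\gamma$ is H\"older with exponent $3/4$, because $\gamma'\in L^4(0,1)$. Hence $|g_j-\widetilde g_j|\le C'\lambda^{3/2}+o(1)$. In particular $\widetilde g_0$ is bounded away from zero, and
\begin{equation}\label{eq:plans}
|x_j^2-\widetilde x_j^2|\le C'\lambda^{3/2}+o(1).
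\end{equation}

Put $R=\Phi(-\widetilde W)$. Lemma~\ref{lem:prior} and the bounded second moment of $T$ give $\E\widetilde p_k=\E R+o(1)$ and $\E(\widetilde p_kT)=\E\gamma(R)+o(1)$. Jensen's inequality gives $\widetilde g_0\le\gamma(\E R)+o(1)$. Proposition~\ref{prop:iso} now yields
\[
\gamma(\E R)\ip{\widetilde x}v+o(1)\ge\E\gamma(R)\ge\gamma(\E R)\{1-\tfrac12(1+C\tau)\E(\widetilde W-z)^2\}.
\]
The last inequality is Taylor's theorem at $\E R$, using $\gamma''=-1/\gamma$ and $|\widetilde W-z|\le\tau$. As $\widetilde x$ and $v$ are unit vectors,
\[
\|\widetilde x-v\|^2\le(1+C\tau)\E(\widetilde W-z)^2+o(1).
\]
By \eqref{eq:close}, this is at most $C\lambda^2+o(1)$. So $\widetilde x_j\ge1/(2\sqrt k)$ for small $\lambda$ and large $n$, and \eqref{eq:plans} gives $\|x-\widetilde x\|\le C'\lambda^{3/2}+o(1)$. Therefore
\[
2(1-\ip xv)=\|x-v\|^2\le(1+C\tau)\E(\widetilde W-z)^2+C'\lambda^{5/2}+o(1).
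\]
The upper limit gives a plan $x'$ with the corresponding bound in terms of $\widetilde W'$. Adding the two bounds and using \eqref{eq:close}, we find for every $\omega$ that
\[
1-\ip{(x+x')/2}v\le(1+C\tau)\Delta+C'\lambda^{5/2}+o(1).
\]
The average $(x+x')/2$ is a plan. By Proposition~\ref{prop:online}(b),
\[
(1-k^{-2})\lambda^2/24\le(1+C\tau)\Delta+C'\lambda^{5/2}.
\]
Choosing $k$ large, then $\tau$ small, and finally $\lambda$ small proves (b). \qed

\end{document}
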